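# Exponential Locality of Two-Phase Impulse Noise Removal by Anisotropic Total Variation in Two Dimensions, and Its Failure in Three

Claude

*Autonomous unpublished manuscript*

**Summary.** Two-phase methods for impulse noise keep the clean pixels and recover the others by minimizing an edge-preserving functional. At high noise ratios this couples unknowns across the whole image. We study the anisotropic total variation functional, the limit of the usual smooth functionals, when pixels are corrupted independently and detected exactly. We prove that in two dimensions the problem is nevertheless exponentially local, for every image and every noise ratio below one. Except with probability $Ce^{-cR}$, the optimal values at a pixel are determined exactly by the data within distance $R$. The constants depend on neither the image nor its size. Hence each pixel can be restored exactly in constant expected time. The proof gives exponential decay of boundary influence for ground states of the planar random field Ising model with bounded integer couplings and independent, uniformly non-degenerate integer fields. No translation or rotation symmetry is assumed. In three dimensions, locality fails for some images when the noise ratio is close to one.

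## 1 Introduction

Let $f$ be an image with gray levels in $[0,1]$. Under impulse noise with noise ratio $p$, the observed value at pixel $x$ is

$$y_x=\begin{cases} g_x, & \text{with probability } p,\\ f_x, & \text{with probability } 1-p,\end{cases}$$

where $g_x$ is the impulse value. The two-phase method of Chan, Ho and Nikolova [8] first locates the corrupted pixels. It then minimizes an edge-preserving functional over their values.

Cai, Chan and Morini [5] accelerated the second phase by dropping its data-fitting term and applying conjugate gradient methods. They used the potential $\sqrt{t^2+\alpha}$ and proposed $|t|^{1+\epsilon}$ for further study. Both approximate the total variation potential $|t|$.

The cost of the second phase depends on a more basic question: how much of the image is needed to restore one pixel? Below the site percolation threshold, about 59%, the corrupted pixels form small clusters and the problem splits. The experiments in [5, 8] go up to 90%, where one cluster spans the image. Total variation has flat solutions and no strict convexity, so a distant change might move a whole plateau.

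In this paper we show that such long-range effects are exponentially unlikely in the plane, for every $p<1$. The image is arbitrary, and only the positions of the corrupted pixels are random. As consequences, we obtain an exact local algorithm and a size-independent pixelwise error bound for the smooth potentials. We also show that the statement is false for three-dimensional images.

Section 2 reviews the second phase and its relation to random field models. Section 3 states the results. Section 4 proves locality in the plane, Section 5 treats three dimensions, and Section 6 concludes.

## 2 Review of the Second Phase and of Random Field Models

### The Second Phase

Let $\mathcal A\subset\mathbb Z^d$ be a finite set of pixels and $\mathcal N\subset\mathcal A$ the set of corrupted pixels. We take $d=2$ except in Theorem 3 and Section 5. The second phase minimizes

$$F_\varphi(u)=\lambda\sum_{x\in\mathcal N}|u_x-y_x|+\sum_{x\sim x'}\varphi(u_x-u_{x'}) \tag{1}$$

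over $u\in[0,1]^{\mathcal A}$ with $u=y$ outside $\mathcal N$. The last sum runs over nearest-neighbor pairs in $\mathcal A$. Up to normalization, $\lambda>0$ gives the functional of [8] and $\lambda=0$ gives that of [5]. We write $F$ for (1) with $\varphi(t)=|t|$.

**Assumption 1.** The arrays $f,g\in[0,1]^{\mathcal A}$ are fixed and arbitrary. Each pixel belongs to $\mathcal N$ independently with probability $p\in(0,1)$, and the first phase returns $\mathcal N$ exactly. The weight $\lambda\ge0$ is rational.

Random impulse values independent of $\mathcal N$ are covered by conditioning on them.

### Level Sets and Random Fields

A *$(J,\kappa)$-model* consists of integer couplings $J_e\in[0,J]$ on the lattice edges and independent random fields $h_x$ on the vertices. Each $h_x$ takes two distinct integer values, each with probability at least $\kappa>0$. The values and probabilities may depend on $x$. We set $\eta_x=1$ when $h_x$ takes its larger value and $\eta_x=0$ otherwise, and put $p_x=\mathbb E\eta_x$.

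A *ground state* in a finite set $\Omega$ minimizes

$$H_\Omega(\sigma)=\sum_{e=xx',\ e\cap\Omega\ne\emptyset}J_e|\sigma_x-\sigma_{x'}|-\sum_{x\in\Omega}h_x\sigma_x \tag{2}$$

over $\{0,1\}$-valued $\sigma$ with prescribed boundary values $v$ outside $\Omega$. This energy is submodular. Thus, if $\sigma,\sigma'$ are ground states for $v\le v'$, then $\sigma\wedge\sigma'$ and $\sigma\vee\sigma'$ are ground states for $v$ and $v'$ respectively. In particular, least and greatest ground states exist and increase with $v$.

Write $\lambda=\mu/J$ with integers $\mu\ge0$ and $J\ge1$. Each level $t\in(0,1)$ defines a model with $\kappa=\min\{p,1-p\}$. Put $J_e=J$ on edges within $\mathcal A$ and $J_e=0$ elsewhere. Put $h_x=\pm\mu$ at a corrupted pixel and $h_x=\pm(2dJ+\mu+1)$ at a clean one, with the plus sign when $y_x>t$. The large field enforces the value of a clean pixel. Vertices outside $\mathcal A$ receive any admissible fields.

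By the coarea formula, $JF(u)$ equals, up to a constant, the integral over $t$ of the energy of $\mathbf 1_{\{u>t\}}$. The least and greatest minimizers of $F$ have the least and greatest ground states as their level sets, for almost every $t$; see [7]. The same holds with prescribed boundary values.

### Earlier Work

The energy (2) is that of the random field Ising model. Imry and Ma [14] predicted that weak random fields destroy the influence of the boundary in two dimensions but not in three. In the plane, Aizenman and Wehr [3] proved that the influence vanishes, and Aizenman and Peled [2] proved a power-law bound. Exponential decay was proved by Ding and Xia [10] and by Aizenman, Harel and Peled [1]. Persistence in three dimensions is due to Imbrie [13], with a short proof by Ding and Zhuang [11].

The exponential bounds in [1, 10] concern identically distributed Gaussian fields. Their proofs use translation and rotation invariance to bound crossing probabilities. Our fields are discrete, and an arbitrary image has neither symmetry. To our knowledge, exponential decay has not been established in this setting. Work on total variation completion from random samples, such as [6], estimates the reconstruction error, which is a different question.

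## 3 Our Results

Let $B(z,r)$ be the closed Euclidean ball. When a set is used as a lattice domain, we mean its lattice points.

Prescribe arbitrary values $v$ in $[0,1]$ outside $B(x,R)$ and minimize $F$ inside. Let $I_R(x,v)$ be the interval of values that the minimizers take at $x$. The *dependence radius* $R_x$ is the least integer $R\ge1$ for which $I_R(x,v)$ does not depend on $v$.

Let $I(x)$ be the corresponding interval for the whole image. Restricting and patching minimizers shows that $I_R(x,v)=I(x)$ for all $v$ and all $R\ge R_x$.

**Theorem 1.** *Let $d=2$ and let Assumption 1 hold. There are $C,c>0$, depending only on $p$ and $\lambda$, such that*

$$\mathbb P(R_x>R)\le Ce^{-cR}\qquad\text{for all }x\in\mathcal A,\ R\ge1 .$$

This follows from a statement about ground states.

**Theorem 2.** *There are $C,c>0$, depending only on $J$ and $\kappa$, with the following property in every $(J,\kappa)$-model on $\mathbb Z^2$. With probability at least $1-Ce^{-cR}$, the values at $x$ of the least and greatest ground states in $B(x,R)$ do not depend on the boundary values.*

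Theorem 2 extends to any independent integer fields with $\kappa\le\mathbb P(h_x\le t_x)\le1-\kappa$ for some numbers $t_x$. One samples a candidate value on each side of $t_x$ and conditions on both.

**Theorem 3.** *Let $d=3$ and $\lambda=0$. For every $p<1$ sufficiently close to one, there is an image $f:\mathbb Z^3\to\{0,1\}$ such that, under Assumption 1,*

$$\mathbb P\big(I_R(0,\mathbf 0)=\{0\}\text{ and }I_R(0,\mathbf 1)=\{1\}\big)\ge\tfrac12$$

*for every $R\ge1$ and every $\mathcal A\supset B(0,R+1)$.*

We record two consequences of Theorem 1. Its hypotheses apply to both.

**Corollary 1.** *Each interval $I(x)$ can be computed exactly in $O(1)$ expected arithmetic operations and comparisons. The greatest minimizer of $F$ can therefore be computed in $O(|\mathcal A|)$ expected operations, with each pixel treated separately.*

*Proof.* For $R=1,2,\dots$, compute $I_R(x,\mathbf 0)$ and $I_R(x,\mathbf 1)$ by minimum cuts, at a cost polynomial in $R$. By monotonicity they first agree at $R=R_x$. All moments of $R_x$ are bounded. □

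**Corollary 2.** *Let $\varphi$ be even and continuous, with $|\varphi(t)-|t||\le\gamma$ on $[-1,1]$. Every minimizer $u$ of $F_\varphi$ satisfies*

$$\operatorname{dist}(u_x,I(x))\le C\gamma R_x^2 ,$$

*where $C$ depends only on $\lambda$. The expected distance is thus $O(\sqrt\alpha)$ for $\sqrt{t^2+\alpha}$ and $O(\epsilon)$ for $|t|^{1+\epsilon}$, uniformly in the pixel, the image and its size.*

*Proof.* In $B(x,R_x)$, with its own boundary values, $u$ minimizes $F$ up to an error $C\gamma R_x^2$. For almost every $t$ strictly between $u_x$ and $I(x)$, its level set is not a ground state. Its energy (2) then exceeds the minimum by at least one. Integrate over these $t$. □

## 4 Locality in Two Dimensions

The influence of the boundary travels along paths. We bound the number of disjoint paths crossing an annulus by the corresponding numbers for smaller annuli. The basic inequality loses a constant factor, so we need a gain.

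We obtain it by showing that, at most pixels, paths can advance efficiently in only one direction. This direction depends on the image and on the pixel. A quasiconformal change of coordinates then produces annuli for which the inequality is a contraction.

Throughout this section, $C$ denotes constants depending only on $J$ and $\kappa$.

### Pixels That Follow the Boundary

Let $\sigma^1_\Omega$ be the least ground state with boundary values $\mathbf 1$, and $\sigma^0_\Omega$ the greatest ground state with boundary values $\mathbf 0$. Define

$$D_\Omega=\{x\in\Omega:\sigma^1_\Omega(x)=1,\ \sigma^0_\Omega(x)=0\},\qquad \Delta_\Omega=H_\Omega(\sigma^0_\Omega)-H_\Omega(\sigma^1_\Omega).$$

Both depend only on the fields in $\Omega$. Let $\partial_x\Delta_\Omega$ be the change in $\Delta_\Omega$ when $\eta_x$ goes from $0$ to $1$.

A *ring* is a pair of finite sets $S\subset\Omega$ such that $S$ has no neighbor outside $\Omega$. A *crossing* is a self-avoiding lattice path in $D_{\Omega\setminus S}$ from a neighbor of $S$ to a neighbor of $\mathbb Z^2\setminus\Omega$. Let $N(S,\Omega)$ be the largest number of vertex-disjoint crossings.

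The next lemma adapts tools from [1, 2, 10] to a model with ties.

**Lemma 1.**

(a) *If $\Omega'\subset\Omega$, then $D_\Omega\cap\Omega'\subset D_{\Omega'}$. Equality holds if all outer neighbors of $\Omega'$ lie in $D_\Omega$.*

(b) *For $x\in\Omega$, $\partial_x\Delta_\Omega\ge\mathbf 1_{\{x\in D_\Omega\}}$.*

(c) *Let $(S,\Omega)$ be a ring. As the fields in $S$ range over all real values, $\Delta_\Omega$ varies by at most $8J\,N(S,\Omega)$.*

(d) *Let $(S',\Omega')$ be another ring with $\Omega'\subset\Omega\setminus S$. Every crossing of $(S,\Omega)$ that meets $S'$ contains a crossing of $(S',\Omega')$.*

*Proof.* (a) The restriction of a least ground state is the least ground state for its own boundary values, and likewise for greatest ground states. Apply monotonicity.

(b) Fix all fields except $h_x$. For each boundary condition $v$ there is a threshold $a^v$ such that $\sigma_x=1$ is strictly preferred when $h_x>a^v$, and $\sigma_x=0$ when $h_x<a^v$. Monotonicity gives $a^{\mathbf 1}\le a^v\le a^{\mathbf 0}$, and

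$$\Delta_\Omega=\text{const}+(h_x-a^{\mathbf 1})_+-(h_x-a^{\mathbf 0})_+ . \tag{3}$$

So $\Delta_\Omega$ is non-decreasing in each field, also for real fields. For integer fields the thresholds are integers, and $x\in D_\Omega$ means $a^{\mathbf 1}<h_x<a^{\mathbf 0}$. Switching $\eta_x$ then changes (3) by at least one.

(c) Let $e_{ij}$ be the minimum of $H_{\Omega\setminus S}$ with value $i$ on $S$ and $j$ outside $\Omega$. By monotonicity, the variation of $\Delta_\Omega$ is $e_{10}+e_{01}-e_{00}-e_{11}$.

The ground states $\sigma^0_{\Omega\setminus S}$ and $\sigma^0_{\Omega\setminus S}\vee\sigma^1_{\Omega\setminus S}$ attain $e_{00}$ and $e_{11}$. They differ exactly on $D'=D_{\Omega\setminus S}\cup S\cup(\mathbb Z^2\setminus\Omega)$. By Menger's theorem, some set $Z\subset D_{\Omega\setminus S}$ of $N(S,\Omega)$ vertices meets every crossing.

Exchange the two states on the set reachable from $S$ within $D'\setminus Z$. This gives competitors for $e_{10}$ and $e_{01}$. The sum of the two energies changes only on edges incident to $Z$, by at most $2J$ on each.

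(d) Follow the path from just after its last visit to $S'$ until it is first adjacent to the complement of $\Omega'$. Then apply (a). □

Call random weights $(w_x)_{x\in S}$ *predictable* if, for some fixed ordering of $S$, each $w_x$ depends only on the fields at earlier points of $S$. The following estimate uses the martingale idea behind the inequality of O'Donnell and Servedio [17].

**Lemma 2.** *For every ring $(S,\Omega)$ and all predictable $w_x\ge0$,*

$$\mathbb E\sum_{x\in S\cap D_\Omega}w_x\le C\,\mathbb EN(S,\Omega)\Big(\sum_{x\in S}\mathbb Ew_x^2\Big)^{1/2}.$$

*Proof.* Put $Y=\sum_{x\in S}w_x(\eta_x-p_x)/(p_x(1-p_x))$. Its terms are martingale differences, so $\mathbb EY=0$ and $\mathbb EY^2\le\kappa^{-2}\sum\mathbb Ew_x^2$.

Condition on the fields outside $S$, and write $\mathbb E'$ for the conditional expectation. This fixes $N(S,\Omega)$ and does not change the law of $Y$. By Lemma 1(b) and (c),

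$$\mathbb E'\sum_{x\in S\cap D_\Omega}w_x\le\sum_{x\in S}\mathbb E'[w_x\partial_x\Delta_\Omega]=\mathbb E'[Y\Delta_\Omega]\le8J\,N(S,\Omega)(\mathbb EY^2)^{1/2}.$$

Now take expectations. □

Let $m(L)$ be the supremum of $\mathbb E|D_Q|/L^2$ over all models and all $L\times L$ lattice squares $Q$. The next lemma is a uniform version of the Aizenman–Wehr argument [3].

**Lemma 3.** *$m(L)\to0$ as $L\to\infty$.*

*Proof.* Let $m_*=\inf_Lm(L)$. Tile $Q$, except for at most $2\ell L$ points, by $\ell\times\ell$ squares $Q_i$. Then $|D_Q|\le\sum|D_{Q_i}|+2\ell L$, and the summands are independent. Hence

$$\mathbb E\big(|D_Q|/L^2-m_*\big)_+\le m(\ell)-m_*+C\ell/L .$$

It follows that $m(L)\to m_*$. Moreover, along models nearly attaining $m(L)$, we have $|D_Q|/L^2\to m_*$ in probability.

Fix $T>0$. For $0\le t\le T$, let $\mathbb P_t$ be the law obtained by replacing $p_x$ with $p_x+t/L$ in $Q$. Its density has second moment at most $e^{T^2/\kappa^2}$. So the same convergence holds under $\mathbb P_t$, uniformly in $t$. By Lemma 1(b),

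$$\frac{d}{dt}\mathbb E_t\Delta_Q=\frac1L\sum_{x\in Q}\mathbb E_t\partial_x\Delta_Q\ge(m_*-o(1))L .$$

But $|\Delta_Q|\le4JL$, since $Q$ has $4L$ boundary edges. Thus $Tm_*\le8J$ for every $T$, and $m_*=0$. □

### At Most One Direction

Fix $\varepsilon\le1/10$ with $1/\varepsilon$ an integer, and put $\omega=\varepsilon/1000$. A *scale* is a power of two that is at least $1/\omega$. Unit vectors $\theta,\theta'$ are *transversal* if $|\det(\theta,\theta')|\ge\varepsilon$.

For a scale $r$, let $E(x,\theta,r)$ be the event that $D_{B(x+r\theta,r/4)}$ contains a path which

- stays within distance $\omega r$ of the line $x+\mathbb R\theta$, and
- runs from $\{z:(z-x)\cdot\theta\le7r/8\}$ to $\{z:(z-x)\cdot\theta\ge9r/8\}$.

For fixed $x$ and $\theta$, these events involve disjoint discs in the half-plane $(z-x)\cdot\theta>0$. They are therefore independent. Let $A(x,\theta;r,r')$ be their intersection over the scales in $[r,r']$.

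**Lemma 4.** *Let $\theta,\theta'$ be transversal, let $\delta,s>0$, and let $r_0$ be a scale. There is a scale $R>r_0$ such that the following holds in every model. In any lattice square $Q$ of side at least $R$, at most $\delta|Q|$ points lie within distance $s$ of both $X_\theta$ and $X_{\theta'}$, where*

$$X_\vartheta=\{x:\mathbb P(A(x,\vartheta;r_0,R))\ge\delta\}.$$

*Proof.* We first show that paths in two directions preserve points of $D$ as the domain grows. This screening effect of a circuit also appears in [1, 10].

Write $B_r=B(0,r/10)$. For $\vartheta\in\{\theta,\theta'\}$ and $j\in\{-1,0,1\}$, set

$$U_r(\vartheta,j)=B(-r\vartheta+5j\omega r\vartheta^\perp,\ \omega r).$$

Suppose each of these six discs contains a point $x$ for which $E(x,\vartheta,r)$ occurs. The corresponding path lies in the strip $|z\cdot\vartheta^\perp-5j\omega r|\le2\omega r$ and runs from $z\cdot\vartheta\le-r/9$ to $z\cdot\vartheta\ge r/9$. By Lemma 1(a), its part in $B_r$ lies in $D_{B_r}$.

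The four paths with $j=\pm1$ contain a circuit surrounding the open disc of radius $3\omega r$ about the origin. This circuit lies within distance $14\omega r/\varepsilon<r/20$ of the origin. If $\Omega'$ is its interior, Lemma 1(a) gives

$$D_{B_r}\cap\Omega'\subset D_{B_{r/2}}\cap\Omega'\subset D_{\Omega'}=D_{B_r}\cap\Omega' .$$

So $D_{B_r}$ and $D_{B_{r/2}}$ agree in that disc. A path with $j=0$ also supplies a point of $D_{B_r}$ within distance $3\omega r$ of the origin.

If all this happens at every scale in $[\rho,\rho']$, the point supplied at scale $\rho$ belongs to $D_{B_{\rho'}}$. Define

$$\pi_r^\vartheta(x)=1-\mathbb P(E(x,\vartheta,r)),\qquad m_{\rho,\rho'}(z)=\mathbb P\big(D_{B(z,\rho'/10)}\cap B(z,\rho)\ne\emptyset\big).$$

A union bound yields

$$m_{\rho,\rho'}(0)\ge1-\sum_{\rho\le r\le\rho'}\ \sum_{\vartheta,j}\ \min_{x\in U_r(\vartheta,j)}\pi_r^\vartheta(x). \tag{4}$$

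Now suppose the lemma fails for every $R$. For each counterexample, record at every lattice point the indicators of $X_\theta,X_{\theta'}$ and all the numbers $\pi_r^\vartheta$, $m_{\rho,\rho'}$. Move a uniformly chosen point of $Q$ to the origin. Along a subsequence $R\to\infty$, these $[0,1]$-valued arrays converge in law to a stationary array. The limit satisfies (4) and has three further properties.

1. Both $X_\theta$ and $X_{\theta'}$ are non-empty with probability at least $\delta$.
2. On $X_\vartheta$ we have $\sum_{r\ge r_0}\pi_r^\vartheta\le\ln(1/\delta)$. This follows from independence across scales.
3. For $\rho'\ge100\rho$, the mean of $m_{\rho,\rho'}(0)$ is at most $C\rho^2m(\lfloor\rho'/100\rfloor)$. To see this, tile the lattice by squares of side $\lfloor\rho'/100\rfloor$ and apply Lemma 1(a).

Almost surely, a stationary set is either empty or of positive density. By the pointwise ergodic theorem for dilates of a fixed disc [16, Chapter 6], on the event in property 1 we have

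$$\liminf_{r\to\infty}r^{-2}|X_\vartheta\cap U_r(\vartheta,j)|>0 .$$

By stationarity and property 2, the series

$$\sum_{r\ge r_0}r^{-2}\sum_{x\in X_\vartheta\cap U_r(\vartheta,j)}\pi_r^\vartheta(x)$$

has finite mean. A minimum is at most an average, so the series in (4), extended to infinity, converges with positive probability.

Consequently, for some fixed $\rho$, there is positive probability that $m_{\rho,\rho'}(0)\ge1/2$ for all $\rho'$. This contradicts property 3 and Lemma 3. □

### An Inequality along Paths

We use the oscillation inequality of Jones, Kaufman, Rosenblatt and Wierdl [15]. For $a\in\ell^2(\mathbb Z)$, put $V_t^k=k^{-1}\sum_{i=0}^{k-1}a_{t+i}$. For any disjoint intervals $I_j$ of positive integers,

$$\sum_t\sum_j\max_{k,k'\in I_j}|V_t^k-V_t^{k'}|^2\le C\sum_t|a_t|^2, \tag{5}$$

with an absolute constant.

Let $\Theta$ be a finite $(\omega/8)$-net of the unit circle. Given $b\ge1$ and a function $G$ on the plane, write

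$$M[G](x)=b^{-2}\int_{B(x,3b)}|G| .$$

Jensen's inequality gives $\|M[G]\|_{\ell^q(\mathbb Z^2)}\le C\|G\|_{L^q}$ for $q\ge1$.

**Lemma 5.** *For every $\delta>0$ there is $\ell=\ell(\varepsilon,\delta,J,\kappa)$ with the following property. For every model and every lattice square $Q$ of side at least $\ell$, there are*

- *a deterministic $b\in[1,\ell]$ and a deterministic measurable unit vector field $\xi$ on $\mathbb R^2$;*
- *a deterministic set $W_0\subset Q$ with $|W_0|\le\delta|Q|$;*
- *random sets $W_\theta\subset Q$, $\theta\in\Theta$, such that each event $\{x\in W_\theta\}$ has probability at most $\delta$ and depends only on the fields at points $z\in B(x,2b)$ with $(z-x)\cdot\theta>0$.*

*Let $W$ be the union of these sets. Suppose $\Lambda\subset Q$, and $\gamma_0,\dots,\gamma_T$ is a self-avoiding path in $D_\Lambda$ with both ends adjacent to $\mathbb Z^2\setminus\Lambda$. Suppose $\psi\in W^{1,2}_{\rm loc}(\mathbb R^2)$ is continuous, with $\nabla\psi=0$ within distance $10b$ of $\mathbb Z^2\setminus\Lambda$. Then*

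$$|\psi(\gamma_T)-\psi(\gamma_0)|\le C\sum_{x\in\gamma}\Big(M[\xi\cdot\nabla\psi](x)+\big(\varepsilon+\mathbf 1_W(x)\big)M[\nabla\psi](x)\Big). \tag{6}$$

*The constant $C$ does not depend on $\varepsilon$ or $\delta$.*

*Proof.* **Choice of scales.** Put $\zeta=\varepsilon\omega/8$ and $n=\lceil\varepsilon^{-1}\zeta^{-2}\rceil$, and let $\delta_1\in(0,1)$ be small. Choose scales $r_1<r_2<\cdots$ inductively. Given $r_i$, put $b_i=2r_i/\varepsilon^2$ and $s_i=b_i/\delta_1$. Take $r_{i+1}\ge s_i$ at least as large as the scale from Lemma 4 with parameters $\delta_1,2s_i,r_i$, for all transversal pairs in $\Theta$.

Define

$$\mathcal G(r,r')=\{(x,\theta)\in Q\times\Theta:\mathbb P(A(x,\theta;r,r'))\ge\delta_1\}.$$

Color each pair $i<j$ by $\lfloor|\mathcal G(r_i,r_j)|/(\delta_1|Q|)\rfloor$. There are at most $1+|\Theta|/\delta_1$ colors. By Ramsey's theorem, there are indices $i_1<\dots<i_{2n+1}\le i_*$ whose pairs all have the same color. Here $i_*$ depends on neither the model nor $Q$. Put

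$$\ell=r_{i_*},\quad \rho_j=r_{i_j},\quad b=b_{i_{2n}},\quad s=s_{i_{2n}},\quad \mathcal G=\mathcal G(\rho_1,\rho_{2n+1}).$$

For $j\le n$, the set $\mathcal G(\rho_{2j-1},\rho_{2j})$ contains $\mathcal G$ and has at most $\delta_1|Q|$ additional elements.

**The direction field and the exceptional sets.** Tile the plane by squares of side $s$. If a tile contains some $x$ with $(x,\theta)\in\mathcal G$, choose one such $\theta$ and set $\xi=\theta$ on that tile. On the other tiles set $\xi=(1,0)$.

Let $W_0$ consist of those $x\in Q$ for which at least one of the following holds:

- $x$ is within distance $b$ of the boundary of a tile;
- $(x,\theta)\in\mathcal G(\rho_{2j-1},\rho_{2j})\setminus\mathcal G$ for some $\theta$ and some $j\le n$;
- $(x,\theta)\in\mathcal G$ for some $\theta$ transversal to $\xi(x)$.

Since $\mathcal G\subset\mathcal G(\rho_{2n},\rho_{2n+1})$, Lemma 4 controls the third case. Thus $|W_0|\le(C+n+|\Theta|^2)\delta_1|Q|$.

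Let $W_\theta$ consist of those $x\in Q\setminus W_0$ with $(x,\theta)\notin\mathcal G$ for which $A(x,\theta;\rho_{2j-1},\rho_{2j})$ occurs for some $j\le n$. Then $\mathbb P(x\in W_\theta)\le n\delta_1$. For small $\delta_1$, all these sets have the stated properties.

**Averaging along the path.** Extend $\gamma_t$ constantly for $t<0$ and $t>T$, and put $V_t^k=(\gamma_{t+k}-\gamma_t)/k$. The integer intervals

$$I_j=[\rho_{2j-1}/2,\ 2\rho_{2j}/\varepsilon],\qquad j=1,\dots,n,$$

are disjoint and lie in $[1,\varepsilon b]$. Call $t$ *$j$-steady* if $|V_t^k-V_t^{k'}|\le\zeta$ for all $k,k'\in I_j$. Put $G_t=b^{-2}\int_{B(\gamma_t,2b)}|\nabla\psi|$.

Divide time into blocks of length $\varepsilon b$. On each block, apply (5) to the at most $2\varepsilon b$ increments of $\gamma$ that are involved. The number of unsteady pairs $(t,j)$ in the block is at most $C\zeta^{-2}\varepsilon b$. Also, $G_t\le M[\nabla\psi](\gamma_{t'})$ whenever $t,t'$ are in the same block. Summing over blocks and averaging over $j$, we find one $j$ with

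$$\sum_{t\text{ not }j\text{-steady}}G_t\le C\varepsilon\sum_{x\in\gamma}M[\nabla\psi](x). \tag{7}$$

Fix this $j$, and let $k_0=\min I_j$.

Let $\chi$ be the convolution of $\psi$ with a standard mollifier of radius $b$. On $B(\gamma_t,b)$ we have $|\nabla\chi|\le CG_t$ and $|\nabla^2\chi|\le CG_t/b$. At both ends of the path, $\chi=\psi$. Telescoping and Taylor's formula give

$$\psi(\gamma_T)-\psi(\gamma_0)=\sum_{t\in\mathbb Z}\frac{\chi(\gamma_{t+k_0})-\chi(\gamma_t)}{k_0}=\sum_t\Big(\nabla\chi(\gamma_t)\cdot V_t^{k_0}+O(\varepsilon G_t)\Big). \tag{8}$$

A term vanishes if $\gamma_t$ is within distance $8b$ of $\mathbb Z^2\setminus\Lambda$. In particular, only times in $[0,T]$ contribute.

Unsteady times are controlled by (7). Times with $|V_t^{k_0}|<\varepsilon$ or $\gamma_t\in W$ also contribute no more than (6) allows.

Consider any remaining time, and write $x=\gamma_t$ and $V=V_t^{k_0}$. Choose $\theta\in\Theta$ within $\omega/8$ of $V/|V|$. Since $t$ is steady and $\varepsilon\le|V|\le1$,

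$$\big|\gamma_{t+k}-x-k|V|\theta\big|\le\omega k|V|/4\qquad(k\in I_j).$$

For a scale $r\in[\rho_{2j-1},\rho_{2j}]$, all integers $k$ with $0.8r\le k|V|\le1.2r$ belong to $I_j$. The corresponding part of $\gamma$ lies in $B(x+r\theta,r/4)\subset\Lambda$. By Lemma 1(a), it shows that $E(x,\theta,r)$ occurs. Hence $A(x,\theta;\rho_{2j-1},\rho_{2j})$ occurs.

Because $x\notin W$, we must have $(x,\theta)\in\mathcal G$, and $\theta$ is not transversal to $\xi(x)$. So $V/|V|$ is within $3\varepsilon$ of $\xi(x)$ or $-\xi(x)$. Finally, $\xi$ is constant on $B(x,b)$, and therefore

$$|\nabla\chi(x)\cdot V|\le C\,M[\xi\cdot\nabla\psi](x)+C\varepsilon G_t .$$

Inserting this into (8) proves (6). □

### A Change of Coordinates

We need three classical facts about quasiconformal maps [4, Chapters 3 and 5]. Let $\xi$ be a measurable unit vector field, and put

$$\mathsf A=\varepsilon^{-1}\xi\xi^T+\varepsilon\,\xi^\perp(\xi^\perp)^T .$$

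Given $z_0\in\mathbb R^2$ and $L>0$, there is a $(1/\varepsilon)$-quasiconformal homeomorphism $\Phi$ of the plane, with $\Phi(z_0)=0$ and $\Phi(z_0+(L,0))=(1,0)$, which has the following properties.

**(Q1) Measurable Riemann mapping theorem.** Almost everywhere, $D\Phi\,\mathsf A\,D\Phi^T=(\det D\Phi)\,\mathrm{Id}$. Hence, for compactly supported Lipschitz $\psi_0$ and $\psi=\psi_0\circ\Phi$,

$$\int(\xi\cdot\nabla\psi)^2+\varepsilon^2(\xi^\perp\cdot\nabla\psi)^2=\varepsilon\int|\nabla\psi_0|^2 .$$

**(Q2) Quasisymmetry.** There is an increasing function $\varkappa$, depending only on $\varepsilon$, with $\varkappa(0+)=0$ and

$$\frac{|\Phi(z)-\Phi(z')|}{|\Phi(z)-\Phi(z'')|}\le\varkappa\Big(\frac{|z-z'|}{|z-z''|}\Big).$$

The same holds for $\Phi^{-1}$.

**(Q3) Higher integrability.** For some $q=q(\varepsilon)>2$, $\|D\Phi\|_{L^q(B(z_0,2L))}\le C_\varepsilon L^{2/q-1}$.

For real $L\ge2$, define

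$$\tau(L)=\sup\,\mathbb EN\big(B(z_0,L),B(z_0,2L)\big),\qquad \tau^*(L)=\sup_{2\le L'\le L}\tau(L').$$

The first supremum is over all models and all $z_0\in\mathbb R^2$. Both quantities are finite.

**Lemma 6.** *$\tau(L)\to0$ as $L\to\infty$.*

*Proof.* We choose the parameters in this order: $\varepsilon$, an integer $n_0$, then $\delta$, and finally a large $L$. Fix a model and a point $z_0$. Apply Lemma 5 to a lattice square of side $\lceil5L\rceil$ containing $B(z_0,2L)$. Let $\Phi$ be the map associated with the resulting field $\xi$.

For a disc $B$, write $tB$ for its concentric dilate, and put

$$\nu(B)=\mathbb EN\big(\Phi^{-1}(B),\Phi^{-1}(2B)\big).$$

By (Q2), the image of any disc of radius $20\ell$ centered in $B(z_0,3L)$ has diameter $o(1)$ as $L\to\infty$, uniformly in the model. The discs $B$ used below have radii bounded below in terms of $\varepsilon$ and $n_0$. So, for large $L$, all their pairs of preimages are rings, and displacements of at most $20\ell$ are negligible in the image plane.

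**Initial discs.** By (Q2), we can cover the image of the circle $|z-z_0|=3L/2$ by the halves of at most $C_\varepsilon$ discs $B$ of a common radius $c_\varepsilon$, with

$$\Phi^{-1}(2B)\subset B(z_0,2L)\setminus B(z_0,L).$$

Call these the discs of generation zero. Every crossing of the original ring meets one of their preimages. By Lemma 1(d),

$$\mathbb EN\big(B(z_0,L),B(z_0,2L)\big)\le C_\varepsilon\max_{\text{generation }0}\nu(B). \tag{9}$$

For a disc $B=B(z,\rho)$, choose an absolutely bounded number of *children* $B(z',\rho/10)$. Their centers lie in the annulus $1.3\rho\le|z'-z|\le1.7\rho$, and their halves cover that annulus. Their doubles lie in $2B\setminus B$.

**Contraction.** We claim that, in all generations below $n_0$,

$$\nu(B)\le\tfrac12\max_{B'\text{ child of }B}\nu(B'). \tag{10}$$

Let $\psi_0$ equal one on $1.4B$, vanish outside $1.6B$, and be linear in the radius in between. Then $\int|\nabla\psi_0|^2=15\pi$. For $\psi=\psi_0\circ\Phi$, (Q1) gives

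$$\|\xi\cdot\nabla\psi\|_2+\varepsilon\|\nabla\psi\|_2\le C\sqrt\varepsilon. \tag{11}$$

Put $\Lambda=\Phi^{-1}(2B\setminus B)$. The function $\psi$ changes by one along each crossing. Summing (6) over a largest disjoint family gives

$$\nu(B)\le C\,\mathbb E\sum_{x\in D_\Lambda}\Big(M[\xi\cdot\nabla\psi]+\Big(\varepsilon+\mathbf 1_{W_0}+\sum_{\theta}\mathbf 1_{W_\theta}\Big)M[\nabla\psi]\Big)(x).$$

Every $x$ with a non-zero summand lies in $\Phi^{-1}(\tfrac12B')$ for some child $B'$. For such $x$, we have $B(x,2b)\subset\Phi^{-1}(B')$. Also, $x\in D_\Lambda$ implies $x\in D_{\Phi^{-1}(2B')}$.

Restrict each type of weight to $\Phi^{-1}(\tfrac12B')$, and apply Lemma 2 to the ring of $B'$. The weight containing $\mathbf 1_{W_\theta}$ is predictable when points are ordered by decreasing $x\cdot\theta$. The other weights are deterministic. Using (11), we obtain

$$\nu(B)\le C\Big(\sqrt\varepsilon+|\Theta|\sqrt{\delta/\varepsilon}+\big\|\mathbf 1_{W_0}M[\nabla\psi]\big\|_{\ell^2}\Big)\max_{B'}\nu(B'). \tag{12}$$

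By Hölder's inequality and (Q3),

$$\big\|\mathbf 1_{W_0}M[\nabla\psi]\big\|_{\ell^2}\le C|W_0|^{1/2-1/q}\|\nabla\psi\|_q\le C_{\varepsilon,n_0}\delta^{1/2-1/q}.$$

The constant $C$ in (12) does not depend on $\varepsilon$. Fix $\varepsilon$ so that $C\sqrt\varepsilon\le1/4$. For any $n_0$, a sufficiently small $\delta$ now gives (10).

**Final discs.** Let $B$ have generation $n_0$, and let $d_B\le4L$ be the diameter of $\Phi^{-1}(2B)$. For large $L$, $d_B$ is large as well. By (Q2), the preimage of the boundary of $1.5B$ has distance at least $c_\varepsilon d_B$ from the complement of $\Phi^{-1}(2B\setminus B)$. Here $c_\varepsilon\in(0,1)$ does not depend on $n_0$.

Cover the unit neighborhood of this curve by at most $C_\varepsilon$ Euclidean discs of radius $c_\varepsilon d_B/4\in[2,L]$ centered on it. Lemma 1(d) gives $\nu(B)\le C_\varepsilon\tau^*(L)$.

Together with (9) and (10), this shows that for every $n_0$,

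$$\tau(L)\le C_\varepsilon^2\,2^{-n_0}\tau^*(L)\qquad\text{for all sufficiently large }L. \tag{13}$$

First choose $n_0$ so that the coefficient is at most $1/2$. Then $\tau^*$ is bounded. Since $n_0$ is arbitrary, (13) now gives $\tau(L)\to0$. □

### Exponential Decay

*Proof of Theorem 2.* Fix $L\ge2$ with $\tau(L)\le16^{-81}$. Call $z\in L\mathbb Z^2$ *open* if the ring $(B(z,L),B(z,2L))$ has a crossing. This event has probability at most $\tau(L)$ and depends only on the fields in $B(z,2L)$.

Let $R$ be large, and suppose the ring $(\{x\},B(x,R))$ has a crossing. Consider a part of it that traverses the distances from $4L$ to $R-4L$ from $x$. By Lemma 1(d), the nearest point of $L\mathbb Z^2$ to each of its vertices is open.

We obtain a self-avoiding chain of $j=\lfloor R/(4L)\rfloor$ open points, with diagonal steps allowed, starting within distance $6L$ of $x$. There are at most $C8^j$ such chains. Each contains at least $j/81$ points whose discs $B(z,2L)$ are disjoint. Hence

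$$\mathbb P\big(N(\{x\},B(x,R))\ge1\big)\le C8^j16^{-j}\le Ce^{-cR}.$$

If there is no crossing, Lemma 1(c) and (3) give $a^{\mathbf 0}=a^{\mathbf 1}$. All thresholds $a^v$ then coincide. The least and greatest ground states take the values $\mathbf 1_{\{h_x>a^v\}}$ and $\mathbf 1_{\{h_x\ge a^v\}}$ at $x$, so these values do not depend on $v$. Enlarging $C$ covers small $R$. □

*Proof of Theorem 1.* It suffices to take $R$ an integer. The values of $f$ and $g$ in $B(x,R)$ divide $[0,1]$ into at most $CR^2$ deterministic intervals. On each interval, the level model in $B(x,R)$ is the same.

By a union bound, the conclusion of Theorem 2 holds for all these models, except with probability $CR^2e^{-cR}$. When it holds, both endpoints of $I_R(x,v)$ are independent of $v$. Decreasing $c$ and enlarging $C$ absorbs the factor $R^2$. □

## 5 Failure of Locality in Three Dimensions

We adapt the sign-flipping argument of Ding and Zhuang [11] to sparse clean pixels. It uses the following coarse-graining estimate of Fisher, Fröhlich and Spencer [12].

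Let $\mathcal C_n$ be the family of finite connected sets $A\subset\mathbb Z^3$ that contain the origin, have connected complement, and have $n$ boundary edges. Let $A_k$ be the union of the dyadic cubes of side $2^k$ that are at least half filled by $A$. Then $A_0=A$, and there is an absolute constant $C$ such that:

- $A_k=\emptyset$ when $4^k>Cn$;
- $|A_k\triangle A_{k+1}|\le C2^kn$;
- for $4^k\le Cn$, there are at most $\exp(C(k+1)n4^{-k})$ possible pairs $(A_k,A_{k+1})$.

*Proof of Theorem 3.* First choose the values $f_x\in\{0,1\}$ independently and uniformly. The fields are then independent, equal to $0$ with probability $p$ and to each of $\pm7$ with probability $(1-p)/2$.

Let $\mathcal E(h)$ be the minimum of $H_{B(0,R)}(\sigma)+\frac12\sum_{x\in B(0,R)}h_x$ with boundary values $\mathbf 1$. Let $h^A$ be $h$ with its signs reversed on $A$, and put $Z_A=\mathcal E(h)-\mathcal E(h^A)$.

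Suppose some ground state vanishes at the origin. Let $A$ be the zero cluster of the origin, with its holes filled. Replacing $\sigma$ by $1-\sigma$ and $h$ by $-h$ on $A$ removes the cost of every boundary edge and changes nothing else. Thus, for some $n$,

$$Z_A\ge n\quad\text{with }A\in\mathcal C_n. \tag{14}$$

We show that (14) is unlikely. By symmetry, $Z_A-Z_{A'}$ has conditional mean zero given the fields outside $A\triangle A'$. Reveal the remaining fields one at a time. Changing one field from $0$ to $\pm7$ changes $Z_A-Z_{A'}$ by at most $7$. Each martingale increment $Y$ therefore satisfies $|Y|\le14$ and has conditional variance at most $49(1-p)$.

Given $\beta>0$, for $p$ close enough to one the conditional moment generating function satisfies

$$\mathbb Ee^{sY}\le\min\big\{e^{14|s|},\ 1+49(1-p)s^2e^{14|s|}\big\}\le e^{\beta s^2}\qquad(s\in\mathbb R).$$

Consequently,

$$\mathbb P(Z_A-Z_{A'}\ge t)\le\exp\Big(-\frac{t^2}{4\beta|A\triangle A'|}\Big).$$

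If (14) holds, then $Z_{A_k}-Z_{A_{k+1}}\ge n/(2(k+1)^2)$ for some $k$. Its probability is therefore at most

$$\sum_{n\ge1}\ \sum_{k:\,4^k\le Cn}\exp\Big(\frac{C(k+1)n}{4^k}-\frac{n}{16C\beta\,2^k(k+1)^4}\Big).$$

For small $\beta$, each exponent is at most $-cn^{1/4}/\beta$. The sum is then at most $1/4$, uniformly in $R$.

The same argument applies to boundary values $\mathbf 0$, so $\mathbb P(0\in D_{B(0,R)})\ge1/2$. By Lemma 1(a), which holds in every dimension, these events decrease with $R$. Their intersection thus has probability at least $1/2$. By Fubini's theorem, this remains true for some fixed image $f$. All levels $t\in(0,1)$ give the same model, and the theorem follows. □

## 6 Conclusion

With independent corruption and exact detection, the anisotropic total variation second phase is exponentially local for every planar image at every noise ratio below one. This holds without the data-fitting term, or with any rational weight on it. The percolation threshold is thus no obstacle to exact local restoration in the plane. In three dimensions, the influence of the boundary can persist at all distances.

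Several questions remain. Our use of compactness gives no explicit constants. The correlation length found for Gaussian fields [9] suggests that the dependence radius can be very large as $p\to1$. For smooth potentials we proved only the approximation in Corollary 2, and not exponential locality uniform in the smoothing parameter. The proof also does not cover isotropic total variation or errors in the first phase.
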